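\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Dec}{\mathsf{Dec}}

\title{Random Projections Are Universal for Anomaly Scores\\ and Spectral Statistics in Row Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharan, Gopalan and Wieder approximate PCA based anomaly scores in a stream by projecting the rows at random and storing the covariance of the projections. We prove that this sketch is universal. Suppose that some algorithm with $P$ passes and $M$ bits of memory computes an anomaly score, or any other rotation-invariant statistic of a row and the covariance matrix that tolerates small operator norm errors. Then the statistic can be decoded from a Gaussian projection to $O(PM\log^2 (PM))$ dimensions. This dimension is optimal up to logarithmic factors.

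The main tool is a simulation theorem. A communication protocol that exchanges $s$ bits about arbitrarily many noisy Gaussian samples, of any dimension and unknown cross-covariance, can be reproduced from $O(s\log^2 s)$ samples. As applications, we show that one rank-$k$ anomaly score with error $\eps$ costs $PM=k^{1-\Theta(1/\log(1/\eps))}$ up to a logarithmic factor, and that any constant factor approximation of a Schatten $p$-norm costs $PM\ge d^{1-o(1)}$ unless $p$ is an even integer. Both lower bounds allow any number of passes.
\end{abstract}

\section{Introduction}

Let the rows of $A\in\R^{n\times d}$ be data points that arrive in a stream. Two standard measures of how unusual a point is are its rank-$k$ leverage score and its distance from the top $k$ principal components. Both can be computed from $A^TA$, but when $d$ is large one cannot store this matrix, and one may not want to store even a single row.

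Sharan, Gopalan and Wieder \cite{SGW} proposed a simple remedy. Choose a random $R\in\R^{d\times\ell}$, maintain the $\ell\times\ell$ matrix $R^TA^TAR$, and score a row $a$ using this matrix, $R^Ta$ and $\|a\|$. They proved that the scores are accurate on average once $\ell$ is large enough in terms of $k$, the spectral gap and the stable rank. Their sketch ignores both the data and the score being computed. A general algorithm may adapt to the data, encode it nonlinearly and read it many times. This leaves a basic question.
\begin{quote}
\emph{In small memory, can any algorithm compute a subspace based score that a low-dimensional random projection does not already determine?}
\end{quote}

\subsection{Our Results}

For statistics that are stable under small perturbations, the answer is no.

\paragraph{Universality of random projections:} From an arbitrary algorithm with $P$ passes and $M$ bits of memory we construct a decoder for the sketch above, with $\ell=O(PM\log^2(PM))$. The decoder returns what the algorithm would have returned on a rotated and slightly perturbed input (Theorem~\ref{thm:main}). Thus a multi-pass algorithm for a stable function of the spectrum can be replaced by a one-pass, mergeable sketch of $\tilde O((PM)^2)$ bits. Anomaly scores need one more pass, to read the rows being scored. As in the reduction from turnstile algorithms to linear sketches \cite{LNWa}, the statement is information-theoretic: the decoder need not be efficient, and random bits are free.

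\paragraph{A bit is worth about one sample:} Suppose a constant number of parties each see some coordinates of the same Gaussian samples, subject to a little independent noise. We show that any $s$-bit protocol, however many samples it uses, can be run on $O(s\log^2s)$ samples with the same pattern of messages (Theorem~\ref{thm:sim}). Sample complexity lower bounds for testing a covariance matrix therefore become communication lower bounds, with a loss of two logarithms.

\paragraph{Lower bounds for any number of passes:} With a constant spectral gap, estimating one rank-$k$ score to error $\eps$ costs $PM=k^{1-\Theta(1/\log(1/\eps))}$, up to a logarithmic factor. The same holds, with $d$ in place of $k$, for one Mahalanobis distance in a well-conditioned matrix (Theorem~\ref{thm:score}). If $p$ is not an even integer, approximating the Schatten $p$-norm within \emph{any} constant factor costs $PM\ge d^{1-o(1)}$ (Theorem~\ref{thm:schatten}). The earlier nearly linear bounds that we know for row streams need a factor close to $1$ and a limit on the number of passes \cite{BCKLWY,AKSY}.

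\paragraph{Technical contributions.} We build an unbiased estimator for the probability of each transcript of a protocol, after a polynomial approximation. It is a product of factors that the parties can compute separately, and the estimates sum to one. If the factors were nonnegative they would define a protocol. We show that the total negative mass is small, without asking any estimate to concentrate. The argument follows the norm of the vector of \emph{all} derivatives of a polynomial, while Gaussian noise is gradually replaced by sampled directional derivatives. Up to a negligible error, the expected product of these norms can only decrease.

\paragraph{Outline.} Section~\ref{sec:setup} fixes the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:related} discusses earlier work. We prove the simulation theorem in Section~\ref{sec:sim}, universality in Section~\ref{sec:main}, and the lower bounds in Section~\ref{sec:lower}. The upper bound for a single score is in the Appendix.

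\section{Notation and Setup}\label{sec:setup}

Rows are treated as column vectors. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$ and its right singular vectors are $v_1,v_2,\dots$. The rank-$k$ leverage score and projection distance of a row $a$ are
\[
L^k(a)=\sum_{j\le k}\langle a,v_j\rangle^2/\sigma_j^2,\qquad T^k(a)=\sum_{j>k}\langle a,v_j\rangle^2 .
\]
Its Mahalanobis distance is $L(a)=L^d(a)$. We write $\|\cdot\|$ for the operator norm of a matrix and for the Euclidean norm of a vector or a tensor of derivatives. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\|A\|_{S_p}=(\sum_j\sigma_j^p)^{1/p}$. A Gaussian matrix has independent $\cN(0,1)$ entries, and $\cN(0,K)^\ell$ is the law of a matrix with $\ell$ independent $\cN(0,K)$ columns. The letters $c,C$ denote positive absolute constants.

\paragraph{Assumptions.} Universality requires two assumptions.

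\emph{(1) Known scale.} An upper bound on $\sigma_1$ is known, and errors are measured relative to it. We normalize so that $\|A\|\le1$.

\emph{(2) Stability.} A correct answer for a nearby input is acceptable, in the following sense.

\begin{definition}
A matrix $\tilde A$ with first row $\tilde a$ is \emph{$\mu$-close} to $(A,a)$ if there are linear isometries $V,\tilde V$ into a common Euclidean space such that
\[
\|VA^TAV^T-\tilde V\tilde A^T\tilde A\tilde V^T\|\le\mu,\qquad \|Va-\tilde V\tilde a\|\le\mu\|a\| .
\]
\end{definition}

Closeness changes each $\sigma_j^2$ by at most $\mu$. If $\sigma_k^2-\sigma_{k+1}^2$ is bounded below by a constant and $\mu$ is small, it changes $L^k(a)$ and $T^k(a)$ by $O(\mu)\|a\|^2$, as one sees by integrating the resolvent around the top $k$ eigenvalues. Perturbation bounds of this kind underlie the analysis in \cite{SGW}. For statistics of the spectrum alone, append a zero row and take $a=0$.

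\paragraph{Setup.} A \emph{$(P,M)$-algorithm} makes $P$ passes over the rows and keeps $M$ bits between rows. It sees each row exactly and may apply any measurable update, which can depend on the position in the stream and on a free random string. The output is determined by the final state and the random string. When a score is requested, it is that of the first row.

In an \emph{$s$-bit protocol}, $t$ parties with public coins write bits on a blackboard. For each value of the coins, the protocol is a binary tree of depth at most $s$, and at each internal node one party chooses a child as a measurable function of its input. The transcript consists of the coins and the leaf. Cutting a stream into $t$ segments turns a $(P,M)$-algorithm into a $tPM$-bit protocol.

\section{Guarantees for random projections}\label{sec:results}

\paragraph{Universality.} Algorithm 1 is the random projection algorithm of \cite{SGW} with its scoring rule left open.

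\begin{framed}
\noindent\textbf{Algorithm 1: Random projection with a decoder}\\[2pt]
\textbf{Input:} a Gaussian matrix $R\in\R^{d\times\ell}$ and a randomized map $\Dec$.\\
\textbf{First pass:} accumulate $S=\sum_a(R^Ta)(R^Ta)^T=R^TA^TAR$.\\
\textbf{Second pass:} for each row $a$, output $\Dec(S,R^Ta,\|a\|)$.
\end{framed}

\begin{theorem}\label{thm:main}
Let $\mu,\delta\in(0,1/2]$, and let $\cA$ be a $(P,M)$-algorithm for $D\times D$ matrices. There are a decoder $\Dec$ and a dimension
\[
\ell\le C_\mu\,\delta^{-2}\,PM\log^2(2PM),
\]
where $C_\mu$ depends only on $\mu$, with the following property. Let $A$ be a matrix of any size with $\|A\|\le1$ and $\|A\|_F^2+\log(1/\delta)\le c\mu^6D$, and let $a$ be one of its rows. Then there is a random $D\times D$ matrix $\tilde A$, independent of the coins of $\cA$, such that
\begin{enumerate}
\item with probability at least $1-\delta$, $\tilde A$ is $\mu$-close to $(A,a)$;
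\item the laws of $\Dec(S,R^Ta,\|a\|)$ and $\cA(\tilde A)$ are within total variation distance $\delta$.
\end{enumerate}
This remains true if $S$ is perturbed by a symmetric matrix of Frobenius norm at most $c\delta\mu^2$.
\end{theorem}

Suppose that, on every input $\mu$-close to $(A,a)$, the answer of $\cA$ is acceptable for $(A,a)$ with probability $0.9$. Then Algorithm 1 succeeds on $a$ with probability $0.9-2\delta$. For numerical scores, medians over $O(\log n)$ copies make it succeed on all rows at once. By the last sentence of the theorem, each entry of $S$ needs only $O(\log(n\ell/\mu\delta))$ bits. Since $\|A\|_F^2\le d$, an algorithm for dimension $D=O_{\mu,\delta}(d)$ yields a decoder for all matrices with $d$ columns.

The bound on $\ell$ is optimal up to logarithmic factors (Section~\ref{sec:moments}). Some stability assumption is also necessary: a single counter computes $\|A\|_F^2$ to inverse polynomial accuracy, which a projection to polylogarithmically many dimensions does not.

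\paragraph{Simulation from samples.} Let $K$ be a positive semidefinite matrix divided into $t\times t$ blocks $K_{ij}\in\R^{n_i\times n_j}$, with $K_{ii}\preceq I$. Define $K^\eta$ by
\[
K^\eta_{ii}=I,\qquad K^\eta_{ij}=(1-\eta)K_{ij}\quad(i\ne j).
\]
A sample from $\cN(0,K^\eta)$ is a slightly shrunken sample from $\cN(0,K)$, to which each block adds independent noise that brings its covariance up to $I$. Party $i$ receives the $i$th block of rows.

\begin{theorem}\label{thm:sim}
Let $t\ge2$, $s\ge1$ and $\eta,\delta\in(0,1/2]$. Let $\Pi$ be an $s$-bit protocol in which party $i$ holds an $n_i\times D$ matrix. There is a protocol $\Pi'$, with the same trees and speakers as $\Pi$, in which party $i$ holds an $n_i\times\ell$ matrix, where
\[
\ell\le C_{t,\eta}\,\delta^{-2}\,s\log^2(2s).
\]
For every $K$ as above, the transcript of $\Pi'$ on $\cN(0,K)^\ell$, with its additional coins omitted, is within total variation distance $\delta$ of the transcript of $\Pi$ on $\cN(0,K^\eta)^D$. The constant depends only on $t$ and $\eta$, and $C_{2,\eta}=O(\eta^{-5})$.
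\end{theorem}

The protocol $\Pi'$ does not depend on $K$, and $\ell$ does not depend on $D$ or on the $n_i$.

\paragraph{Consequences for streaming complexity.} In the next two theorems, algorithms must succeed with probability $2/3$. For rank-$k$ scores we use the promise
\begin{equation}\label{eq:promise}
\sigma_1^2\le3,\qquad\sigma_k^2\ge1.9,\qquad\sigma_{k+1}^2\le1.1,\qquad\|A\|_F^2\le4k,
\end{equation}
which implies the separation and low-rank assumptions of \cite{SGW} with absolute constants.

\begin{theorem}\label{thm:score}
Fix a sufficiently small $\eps>0$, and let $k$ be large in terms of $\eps$. Under \eqref{eq:promise}, estimating either $L^k(a)$ or $T^k(a)$ for one row to additive error $\eps\|a\|^2$ requires
\[
PM\ge k^{1-C/\log(1/\eps)},
\]
even when $n,d=O(k/\eps^2)$. It is possible with $P=O(\log(1/\eps))$ and $M=O_\eps(k^{1-c/\log(1/\eps)}\log(nd))$. Both bounds hold for $L(a)$, with $d$ in place of $k$, under the promise $1\le\sigma_d^2\le\sigma_1^2\le4$.
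\end{theorem}

\begin{theorem}\label{thm:schatten}
Fix $\alpha\ge1$, $\gamma>0$ and a real $p>0$ that is not an even integer. For large $d$, every $(P,M)$-algorithm that approximates $\|A\|_{S_p}$ within a factor $\alpha$ on $d\times d$ matrices has $PM\ge d^{1-\gamma}$.
\end{theorem}

The exception is necessary, since $PM=d^{1-\Omega(1/p)}$ suffices for even $p$ \cite{BCKLWY}.

\section{Related Work}\label{sec:related}

Li, Nguyen and Woodruff \cite{LNWa} showed that turnstile algorithms can be replaced by linear sketches. Their argument relies on deletions, which row streams lack, and their sketch depends on the algorithm. Andoni, Krauthgamer and Razenshteyn \cite{AKR} showed that short sketches for a norm imply embeddings of that norm. Theorem~\ref{thm:main} is in the same spirit, but identifies one fixed sketch for a whole class of problems.

Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} proved that $s$ bits of interaction estimate a scalar correlation at the same rate as $\Theta(s)$ samples. Dimension reduction for non-interactive strategies was developed by De, Mossel and Neeman \cite{DMN} and by Ghazi, Kamath and Raghavendra \cite{GKR}. H.~Wang \cite{HW} recently gave polynomial bounds for finite sources. We borrow from \cite{GKR} the general plan of approximating strategies by polynomials, spreading a few samples over many coordinates with public Gaussians, and rounding. Those works concern a fixed, known source. Here the covariance is unknown and has arbitrary dimension, and the number of samples is nearly logarithmic in the number of transcripts.

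Analytic bounds for protocols on spherical and Gaussian inputs were proved by Klartag and Regev \cite{KR}, by Girish, Sinha, Tal and Wu \cite{GSTW}, and by C.~Wang \cite{CW}. The last of these settles the Vector-in-Subspace problem by using cancellation over the complete partition into rectangles. Our proof also uses the complete partition, through the identity \eqref{eq:sumone}.

For Schatten norms with $p$ not even, nearly linear one-pass bounds for factors close to $1$ are due to Li and Woodruff \cite{LW} and, in row order, to Braverman et al.\ \cite{BCKLWY}. The latter paper also gives a multi-pass bound $\Omega(d^{1-4/p})$. The bounds of Assadi, Kol, Saxena and Yu \cite{AKSY} decay with the number of passes. Yang \cite{Yang} proved nearly quadratic bounds for linear sketches of the entries of $A$, a different model from row streams. Matching spectral moments was used against bilinear sketches in \cite{LNWb}, and our Lemma~\ref{lem:moments} is a standard second moment calculation of that type. The algorithm in the Appendix adapts the moment estimators of \cite{BCKLWY,KV}.

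\section{Simulating Protocols from Samples}\label{sec:sim}

This section proves Theorem~\ref{thm:sim}. Throughout,
\[
b=(1-\eta)^{1/8},\qquad \rho=b^4=\sqrt{1-\eta}\le1-\eta/2 .
\]

\subsection{Preliminaries}

Norms of functions on $\R^N$ refer to the standard Gaussian measure. Write $f^{=j}$ for the degree-$j$ Hermite component of $f$, and $T_zf=\sum_jz^jf^{=j}$. For $0<z<1$ put $f_x(y)=f(zx+\sqrt{1-z^2}\,y)$. Then $T_zf(x)=\E f_x$, and Gaussian integration by parts gives
\begin{equation}\label{eq:deriv}
\|\nabla^jT_zf(x)\|^2=j!\Big(\frac{z^2}{1-z^2}\Big)^j\|f_x^{=j}\|_2^2 .
\end{equation}
We use two classical results. Both hold in every dimension.

\begin{lemma}[Hypercontractivity \cite{Nelson}]\label{lem:nelson}
For $0\le u\le1$ we have $\sum_ju^j\|f^{=j}\|_2^2\le\|f\|_{1+u}^2$. If $Q$ is a polynomial of degree at most two with values in a Euclidean space, then $\|Q\|_q\le q\|Q\|_2$ for $q\ge2$.
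\end{lemma}

\begin{lemma}[Complex hypercontractivity \cite{Weissler,Janson}]\label{lem:complex}
Let $q\ge2$, and give $\mathbb C$ the norm $|y|_q=((q-1)(\operatorname{Re}y)^2+(\operatorname{Im}y)^2)^{1/2}$. If $|zy|_q\le|y|_q$ for all $y\in\mathbb C$, then $T_z$ is a contraction on complex $L^q$.
\end{lemma}

For an integer $J\ge1$ and a scale $\Lambda>0$, both chosen later, define the \emph{jet} of a smooth function $F$ to be the Euclidean vector
\[
\cJ F(x)=\big(\Lambda^{-j}\nabla^jF(x)\big)_{j=0}^J .
\]

\subsection{Polynomials with small jets}

We first replace a smoothed indicator by a polynomial whose jet is barely longer than its value.

\begin{lemma}\label{lem:poly}
There is $\theta\in(0,1)$, depending only on $t$ and $\eta$ and equal to $b$ when $t=2$, with the following property. Put
\[
v=\frac{e^2J}{(1-b^2)\Lambda^2},\qquad\zeta=2e^{-J}+\frac{\theta^J}{1-\theta},
\]
and suppose $v\le1/2$. There is a linear map $f\mapsto f^\sharp$ from bounded functions on $\R^N$ to polynomials of degree at most $J$ such that $1^\sharp=1$ and, whenever $0\le f\le1$,
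\[
\|f^\sharp-T_{b^2}f\|_t\le\zeta,\qquad\|\cJ f^\sharp(x)\|\le(1+v)\,T_{b^2}f(x)+E_f(x),
\]
for some $E_f\ge0$ with $\|E_f\|_t\le\zeta$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of $z\in\mathbb C$ for which multiplication by $z$ has norm less than $1$ in $|\cdot|_t$. It is open, convex, contained in the unit disk, and contains $(-1,1)$. Take a conformal map $\psi$ from the unit disk onto $\Omega$ with $\psi(0)=0$, rotated so that $\psi(\theta)=b$ for some $\theta\in(0,1)$. When $t=2$, $\psi$ is the identity.

By Lemma~\ref{lem:complex} and the density of polynomials, $y\mapsto T_{\psi(y)}f$ is a holomorphic map into $L^t$, bounded by $\|f\|_t$. Write it as $\sum_jy^jp_j$. Cauchy's estimate gives $\|p_j\|_t\le\|f\|_t$. The degree-$l$ Hermite component of the map is $\psi(y)^lf^{=l}=O(y^l)$, so $p_j$ has degree at most $j$. Define
\[
g=\operatorname{Re}\sum_{j\le J}\theta^jp_j,\qquad f^\sharp=T_bg .
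\]
This is linear in $f$ and fixes constants. Now let $0\le f\le1$. Then $r=g-T_bf$ satisfies $\|r\|_t\le\theta^J/(1-\theta)$, and $f^\sharp=T_{b^2}f+T_br$. This proves the first bound.

For the second, fix $x$ and let $\alpha=\max(T_{b^2}f(x),e^{-J})$. Form $f_x$ with $z=b^2$. For $1\le j\le J$, Lemma~\ref{lem:nelson} with $u=j/J$ gives
\[
\|f_x^{=j}\|_2^2\le u^{-j}\alpha^{2/(1+u)}\le u^{-j}\alpha^{2-2u}\le(e^2J/j)^j\alpha^2 .
\]
By \eqref{eq:deriv} and $j!\le j^j$, we get $\Lambda^{-2j}\|\nabla^jT_{b^2}f(x)\|^2\le v^j\alpha^2$. Hence
\[
\|\cJ T_{b^2}f(x)\|\le(1-v)^{-1/2}\alpha\le(1+v)T_{b^2}f(x)+2e^{-J}.
\]
Next apply \eqref{eq:deriv} to $r$ with $z=b$. Since $j!\le J^j\le((1-b^2)\Lambda^2)^j$ for $j\le J$, Parseval's identity gives $\|\cJ T_br(x)\|^2\le T_b(r^2)(x)$. As $T_b$ is a contraction on $L^{t/2}$, the function $\|\cJ T_br\|$ has $L^t$ norm at most $\|r\|_t$. Take $E_f=2e^{-J}+\|\cJ T_br\|$.
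\end{proof}

\subsection{An unbiased estimator}

Each sample will supply one small step for each party. The step sizes must reproduce the pairwise correlations while creating no interactions among four or more parties.

\begin{lemma}\label{lem:steps}
Let $\chi=1$ if $t\le3$, and $\chi=2t^2/\sqrt\eta$ otherwise. For every $m\ge1$ there is a finitely supported measure $\omega$ on $[-\chi/\sqrt m,\chi/\sqrt m]^t$, of total mass at most $2m$, such that
\[
\int w_i^2\,d\omega\le1-\frac\eta4,\qquad\int w_iw_j\,d\omega=\rho\ \ (i\ne j),\qquad\int\prod_{i\in U}w_i\,d\omega=0\ \ (|U|\ge4).
\]
\end{lemma}

\begin{proof}
Let $u=\sqrt{\rho/m}$ and put mass $m$ at $(u,\dots,u)$. This suffices for $t\le3$. Otherwise let $\beta=\eta/4$. Add mass $\beta m/\chi^2$ on the points $\chi uy$, where $y\in\{\pm1\}^t$ has density
\[
1-\beta^{-1}\sum_{|U|\ge4}\chi^{2-|U|}\prod_{i\in U}y_i
\]
with respect to the uniform distribution. This is nonnegative because
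\[
\beta^{-1}\chi^2\sum_{j\ge4}\frac{(t/\chi)^j}{j!}\le\frac{t^4}{\beta\chi^2}=1 .
\]
The added mass contributes $-mu^{|U|}$ to each moment with $|U|\ge4$, nothing to the pairwise moments, and $\beta\rho$ to $\int w_i^2\,d\omega$. Finally, $(1+\beta)\rho\le1-\eta/4$.
\end{proof}

Identify the input of party $i$ with a vector in $\R^{n_iD}$. For a sample $x=(x_1,\dots,x_t)\sim\cN(0,K)$ and an independent public vector $g\sim\cN(0,I_D)$, let $\xi_i=x_i\otimes g$. The vector $\xi=(\xi_1,\dots,\xi_t)$ has the same law as $-\xi$, and
\[
\Theta_{ij}:=\E\,\xi_i\xi_j^T=K_{ij}\otimes I_D,\qquad\Theta_{ii}\preceq I .
\]
With public coins, draw a Poisson process $(\tau_l,w^l)_l$ on $[0,1]\times\R^t$ with intensity $d\tau\otimes\omega$. Attach to its $l$th point an independent copy $\xi^l$ of $\xi$, made from the $l$th sample. Let $\Delta$ be the Laplacian and $\partial_\xi$ the directional derivative. For a polynomial $F$ on $\R^{n_iD}$ define
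\[
\cE_i(F)=\Big(e^{\Delta/2}\prod_l\big(1+w_i^l\,\partial_{\xi_i^l}\big)F\Big)(0).
\]
This functional is linear, satisfies $\cE_i(1)=1$, and can be computed by party $i$ without knowing $K$.

Let $Y=(Y_1,\dots,Y_t)$ be a centered Gaussian vector, independent of everything else, with $\E Y_iY_i^T=I$ and $\E Y_iY_j^T=\rho\Theta_{ij}$ for $i\ne j$. It exists because $\Theta\succeq0$ and $\Theta_{ii}\preceq I$.

\begin{lemma}\label{lem:unbiased}
For all polynomials $F_1,\dots,F_t$ we have $\E\prod_i\cE_i(F_i)=\E\prod_iF_i(Y_i)$.
\end{lemma}

\begin{proof}
Regard $\prod_iF_i$ as a polynomial in all the variables. The differential operators involved commute and act on a finite-dimensional space. Summing over the number of Poisson points therefore gives
\[
\E\prod_l\prod_i(1+w_i^l\partial_{\xi_i^l})=\exp\int\E\Big[\prod_i(1+w_i\partial_{\xi_i})-1\Big]d\omega=\exp\Big(\rho\sum_{i<j}\nabla_i^T\Theta_{ij}\nabla_j\Big).
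\]
In the last step, terms of odd order vanish by symmetry, and terms of order at least four vanish by Lemma~\ref{lem:steps}. Applying this operator and $e^{\Delta/2}$, and evaluating at zero, computes the expectation at $Y$.
\end{proof}

\subsection{The estimator is almost nonnegative}

The next inequality is the core of the proof. Together with Lemma~\ref{lem:poly}, it shows that the estimator has almost the same mean with and without absolute values.

\begin{lemma}\label{lem:key}
Let $\kappa=\eta/(4t)$ and $q\ge2t$, and suppose $\sqrt m\ge e^2q\chi\Lambda/\kappa$. For all polynomials $F_i$ of degree at most $J$,
\[
\E\prod_i|\cE_i(F_i)|\le\exp\big(8m\sqrt t\,e^{-q}\big)\ \E\prod_i\|\cJ F_i(Y_i)\| .
\]
\end{lemma}

\begin{proof}
We may assume that no $F_i$ is zero. For $\tau\in[0,1]$ let
\[
F_i^\tau=e^{\tau\Delta/2}\prod_{l:\,\tau_l\le\tau}(1+w_i^l\partial_{\xi_i^l})F_i,\qquad
\Phi(\tau)=\E\prod_i\big\|\cJ F_i^\tau(\sqrt{1-\tau}\,Y_i)\big\| .
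\]
Then $\Phi(0)$ is the expectation on the right of the lemma, and $\Phi(1)$ is at least the one on the left. It suffices to prove $\Phi'\le8m\sqrt t\,e^{-q}\,\Phi$.

The top homogeneous part of $F_i^\tau$ equals that of $F_i$. So each jet norm is bounded below by a positive constant and is smooth, with derivatives of polynomial growth. The jump rate is finite and the coefficients of $F_i^\tau$ have all moments. We may therefore differentiate under the expectation.

Fix $\tau$, the current polynomials and $Y$. Let $h_i$ be the jet of $F_i^\tau$ at $x=\sqrt{1-\tau}\,Y_i$, let $N_i=\|h_i\|$, and let $H_i$ be the Jacobian of the jet with respect to $x$. Since $\nabla^{J+1}F_i^\tau=0$, we have $\|H_i\|_F\le\Lambda N_i$. Split $H_i$ into its parts along and orthogonal to $h_i$:
\[
H_i=h_iu_i^T+N_iB_i,\qquad h_i^TB_i=0,\qquad\|u_i\|^2+\|B_i\|_F^2\le\Lambda^2 .
\]
Differentiating the norm in $x$ gives
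\[
\nabla N_i=N_iu_i,\qquad\Delta N_i=\langle h_i,\Delta h_i\rangle/N_i+N_i\|B_i\|_F^2 .
\]
The derivative $\Phi'$ is the expectation of $\prod_iN_i$ times the sum of a continuous part and a jump part.

\emph{Continuous part.} The factor $e^{\tau\Delta/2}$ contributes $\sum_i\langle h_i,\Delta h_i\rangle/(2N_i^2)$. By Gaussian integration by parts, the shrinking covariance of $\sqrt{1-\tau}\,Y$ contributes $-\sum_i\Delta N_i/(2N_i)-\rho\sum_{i<j}u_i^T\Theta_{ij}u_j$. The total is
\begin{equation}\label{eq:cont}
-\frac12\sum_i\|B_i\|_F^2-\rho\sum_{i<j}u_i^T\Theta_{ij}u_j .
\end{equation}

\emph{Jump part.} A jump $(w,\xi)$ replaces $h_i$ by $h_i+w_iH_i\xi_i$. This multiplies $N_i$ by
\[
r_i=\sqrt{(1+\alpha_i)^2+\beta_i^2},\qquad\text{where }\alpha_i=w_i\langle u_i,\xi_i\rangle,\quad\beta_i=|w_i|\,\|B_i\xi_i\| .
\]
The jump part is $\int\E_\xi[\prod_ir_i-1]\,d\omega$. As in Lemma~\ref{lem:unbiased},
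\[
\int\E_\xi\Big[\prod_i(1+\alpha_i)-1\Big]d\omega=\rho\sum_{i<j}u_i^T\Theta_{ij}u_j,
\]
which cancels the second term of \eqref{eq:cont} exactly. It remains to bound $\Gamma=\prod_ir_i-\prod_i(1+\alpha_i)$.

Let $y_i=(\alpha_i^2+\beta_i^2)^{1/2}$, so that $r_i$ and $|1+\alpha_i|$ are at most $1+y_i$. Call the jump \emph{small} if every $y_i\le\kappa$. For a small jump, $0\le r_i-(1+\alpha_i)\le\beta_i^2/(2(1-\kappa))$. Changing one factor at a time gives
\[
\Gamma\le\frac{(1+\kappa)^{t-1}}{2(1-\kappa)}\sum_i\beta_i^2\le\frac1{2(1-\eta/4)}\sum_i\beta_i^2 .
\]
Now $\E_\xi\beta_i^2\le w_i^2\|B_i\|_F^2$ and $\int w_i^2\,d\omega\le1-\eta/4$. So small jumps contribute at most $\frac12\sum_i\|B_i\|_F^2$, which the first term of \eqref{eq:cont} cancels.

For the other jumps, $y_i$ is the norm of a vector of quadratic polynomials in Gaussians. Lemma~\ref{lem:nelson} gives $\|y_i\|_q\le q\chi\Lambda/\sqrt m\le e^{-2}\kappa$. Thus a jump fails to be small with probability at most $te^{-2q}$. Also $|\Gamma|\le2\prod_i(1+y_i)$, so $\|\Gamma\|_2\le2(1+\kappa)^t\le4$ by H\"older's inequality and $q\ge2t$. By Cauchy--Schwarz, these jumps contribute at most $2m\cdot4\sqrt t\,e^{-q}$, as required.
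\end{proof}

\subsection{Proof of Theorem \ref{thm:sim}}

\emph{Parameters.} Let $J$ be the least integer with $\zeta\le2^{-s}\delta/(40t)$, and choose $\Lambda$ so that $v=\delta/(20t)$. Put $q=2t+\log(160m\sqrt t/\delta)$, and let $m$ be the least positive integer that then satisfies the hypothesis of Lemma~\ref{lem:key}. Set $\ell=8m$. We have
\[
J=O_{t,\eta}(s+\log(1/\delta)),\qquad\Lambda^2=O(tJ/\eta\delta),\qquad m=O_{t,\eta}(\Lambda^2\log^2\Lambda),
\]
which gives the stated bound on $\ell$. For $t=2$ we have $1-\theta\ge\eta/8$ and $\chi=1$, so
\[
m=O\Big(\eta^{-4}\delta^{-1}\big(s+\log\tfrac1{\eta\delta}\big)\log^2\tfrac s{\eta\delta}\Big)=O\big(\eta^{-5}\delta^{-2}s\log^2(2s)\big).
\]
The Poisson process has more than $\ell$ points with probability at most $e^{-4m}\le\delta/2$. In that event the parties act arbitrarily. Below we analyze the process without this cutoff.

\emph{The protocol.} Fix the coins of $\Pi$. The inputs that reach a node $\nu$ form a product set, with indicator $\prod_if_{i,\nu}$. At the root all factors are $1$. If party $i$ speaks at $\nu$, then $f_{i,\nu}=f_{i,\nu0}+f_{i,\nu1}$, and the other factors pass unchanged to both children. Put
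\[
Z_{i,\nu}=\cE_i(f_{i,\nu}^\sharp),\qquad Z_\nu=\prod_iZ_{i,\nu}.
\]
By linearity, the numbers $Z_{i,\nu}$ obey the same relations. Summing over the leaves $\pi$, we get
\begin{equation}\label{eq:sumone}
\sum_\pi Z_\pi=1 .
\end{equation}
In $\Pi'$, the speaker $i$ at $\nu$ chooses a child $\nu'$ with probability proportional to the positive part $(Z_{i,\nu'})_+$. At every node that is reached, all the $Z_{j,\nu}$ are positive. The normalizing sum is thus at least $Z_{i,\nu}>0$.

\emph{Its error.} Condition on the samples, the Poisson process and the public Gaussian vectors, and let $p_\nu$ be the probability of reaching $\nu$. The bound on the normalizing sum gives $p_\nu\le(Z_\nu)_+$ by induction on the depth. Since $\sum_\pi p_\pi=1$,
\begin{equation}\label{eq:round}
\sum_\pi|p_\pi-Z_\pi|\le\sum_\pi\big((Z_\pi)_+-p_\pi\big)+\sum_\pi(Z_\pi)_-=\sum_\pi|Z_\pi|-1 .
\end{equation}
By \eqref{eq:sumone}, the right side is twice the negative mass.

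Let $Q_\pi$ be the probability that $\Pi$ reaches $\pi$ on $\cN(0,K^\eta)^D$. Since $b^4\rho=1-\eta$, we have $Q_\pi=\E\prod_iT_{b^2}f_{i,\pi}(Y_i)$. Each $Y_i$ is standard Gaussian. Lemmas \ref{lem:poly}, \ref{lem:unbiased} and \ref{lem:key}, with H\"older's inequality, now give
\[
|\E Z_\pi-Q_\pi|\le2t\zeta,\qquad\E|Z_\pi|\le e^{\delta/20}\big((1+v)^tQ_\pi+2t\zeta\big).
\]
There are at most $2^s$ leaves. Summing and using \eqref{eq:round},
\[
\sum_\pi|\E p_\pi-Q_\pi|\le\frac\delta{20}+e^{\delta/20}\Big(e^{\delta/20}+\frac\delta{20}\Big)-1\le\frac\delta2 .
\]
This holds for every value of the coins of $\Pi$. Adding the probability of the cutoff proves the theorem.\qed

\section{Universality of Random Projections}\label{sec:main}

We now prove Theorem~\ref{thm:main}. One party receives the row to be scored, and each of $t$ others receives a copy of the remaining data scaled by $1/\sqrt t$. Theorem~\ref{thm:sim} replaces the Gram matrix of each copy by $I/t$. For large $t$ this is a small perturbation, and it is the reason the decoder needs no information about the other rows beyond $S$.

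We use two standard facts about Gaussian matrices.
\begin{enumerate}
\item[(G1)] Let $\Sigma\preceq I$, $\kappa\le1$ and $\delta\le1/2$. The empirical covariance of at least $C\kappa^{-2}(\tr\Sigma+\log(1/\delta))$ samples from $\cN(0,\Sigma)$ is within $\kappa$ of $\Sigma$ in operator norm with probability at least $1-\delta$ \cite{KL}.
\item[(G2)] For $N\le D$, all singular values of an $N\times D$ Gaussian matrix lie within $\sqrt N+u$ of $\sqrt D$ with probability at least $1-2e^{-u^2/2}$ \cite{DS}.
\end{enumerate}
Let $\kappa$ be a small constant times $\mu$, and put
\[
\eta=\kappa^2,\qquad t=\lceil\kappa^{-2}\rceil,\qquad n_0=\lfloor\kappa^4D/16\rfloor .
\]
If the constant $c$ in the theorem is small enough, then $tn_0+1\le\kappa^2D/4$, and $n_0$ is large enough to apply (G1) with trace $\|A\|_F^2$ and failure probability $\delta/4$.

\paragraph{The decoder.} Let party $0$ hold $W_0\in\R^{1\times D}$, and let parties $1,\dots,t$ hold $W_i\in\R^{n_0\times D}$. Let $\Pi$ be the $(t+1)PM$-bit protocol that runs $\cA$ on the stacked matrix
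\begin{equation}\label{eq:tildeA}
\tilde A=D^{-1/2}\big(\|a\|W_0;\ t^{-1/2}W_1;\ \dots;\ t^{-1/2}W_t\big),
\end{equation}
padded with zero rows. Let $\Pi'$ and $\ell$ be given by Theorem~\ref{thm:sim} with error $\delta/4$. The value of $\ell$ does not depend on $\|a\|$.

Given $S$, $y=R^Ta$ and $\|a\|$, the decoder draws $X\in\R^{n_0\times\ell}$ with independent centered Gaussian rows of covariance
\begin{equation}\label{eq:cov}
(1+\kappa)^{-2}\big((S-yy^T)/n_0+\kappa^2I\big).
\end{equation}
It runs $\Pi'$ on $(y^T/\|a\|;X;\dots;X)$, reading $0/0$ as $0$, and returns the output recorded in the transcript.

\paragraph{The law of the output.} Let $A_-$ be $A$ without the row $a$. Let $G$ and $G'$ be independent Gaussian matrices with $n_0$ rows, and set
\[
A'=(1+\kappa)^{-1}\big[\,GA_-/\sqrt{n_0},\ \ \kappa I_{n_0}\big].
\]
Given $R$, the matrix $X$ has the law of $A'(R;G')$. By (G1), with probability at least $1-\delta/4$,
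\begin{equation}\label{eq:good}
\|A_-^TG^TGA_-/n_0-A_-^TA_-\|\le\kappa .
\end{equation}
Fix such a $G$. Then $\|A'\|^2\le(1+\kappa+\kappa^2)/(1+\kappa)^2\le1$. Hence the input of $\Pi'$ has law $\cN(0,K)^\ell$ for a matrix $K$ with $K_{ii}\preceq I$. Define $\tilde A$ by \eqref{eq:tildeA} with $W\sim\cN(0,K^\eta)^D$, and put $\tilde A=0$ when \eqref{eq:good} fails. Theorem~\ref{thm:sim} shows that the output is within total variation distance $\delta/2$ of $\cA(\tilde A)$.

Suppose $S$ is perturbed by at most $c\delta\mu^2$ in Frobenius norm. Because of the term $\kappa^2I$ in \eqref{eq:cov}, the relative entropy between the two conditional laws of $X$ is $O(n_0(c\delta\mu^2/n_0\kappa^2)^2)$. For small $c$, Pinsker's inequality bounds the additional error by $\delta/4$.

\paragraph{Closeness.} Assume \eqref{eq:good}, and pad $a$ and $A$ with zero coordinates as needed. The matrix $\bar A=(a^T;t^{-1/2}A';\dots;t^{-1/2}A')$ satisfies
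\[
\|\bar A^T\bar A-A^TA\|=\|A'^TA'-A_-^TA_-\|=O(\kappa).
\]
Let $E$ be block diagonal, with first block $\kappa\|a\|$ and $t$ further blocks $t^{-1/2}(I-(1-\eta)A'A'^T)^{1/2}$. Then $\|E\|\le\kappa$. Put $B=[\sqrt{1-\eta}\,\bar A,\ E]$. Its covariance $B^TB$ is within $O(\kappa)$ of $A^TA$, and its first row is within $2\kappa\|a\|$ of $a$.

The matrix $BB^T$ is exactly the covariance of a column of $\sqrt D\,\tilde A$, without the zero rows. We may therefore write $\tilde A=BG''/\sqrt D$ for a Gaussian matrix $G''$. The row space of $B$ has dimension at most $\kappa^2D/4$. By (G2), with probability at least $1-\delta/4$, the restriction of $G''^T/\sqrt D$ to this space is within $\kappa$ of an isometry into $\R^D$. Identify the row space with its image under that isometry. Then $\tilde A^T\tilde A$ is within $O(\kappa)$ of $B^TB$, and the first rows of $\tilde A$ and $B$ differ by at most $\kappa\|a\|$. So $\tilde A$ is $O(\kappa)$-close to $(A,a)$, which proves Theorem~\ref{thm:main}.\qed

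\section{Streaming Lower Bounds}\label{sec:lower}

\subsection{Samples do not reveal high moments}\label{sec:moments}

For a distribution $\pi$ on the positive reals, define the random covariance
\begin{equation}\label{eq:ensemble}
\Sigma=U\diag(\lambda_1,\dots,\lambda_{n+N})U^T .
\end{equation}
Here $\lambda_1,\dots,\lambda_n$ are independent with law $\pi$, the other $N$ eigenvalues equal $1$, and $U$ is a uniformly random orthogonal matrix.

\begin{lemma}\label{lem:moments}
Let $\pi_0,\pi_1$ be supported on $[\beta,2-\beta]$, with $\beta>0$, and have equal moments of all orders less than $h$. For $\ell\le N$, the two resulting mixtures of $\cN(0,\Sigma)^\ell$ are within total variation distance
\[
n\beta^{-1/2}\big((\ell+2h)/N\big)^{h/2}.
\]
\end{lemma}

\begin{proof}
Change the law of one $\lambda_j$ at a time. Consecutive hybrids are obtained from the case $n=1$ by appending $n-1$ independent rows and applying a random rotation. So it suffices to treat $n=1$.

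Then $\Sigma=I+\theta uu^T$, with $u$ uniform on the unit sphere of $\R^{N+1}$ and $|\theta|\le1-\beta$. Take likelihood ratios with respect to $\cN(0,I)^\ell$. A Gaussian integral shows that the ratios for $(\theta,u)$ and $(\theta',u')$ have inner product $(1-\theta\theta'\langle u,u'\rangle^2)^{-\ell/2}$. Its average over $u,u'$ is $\sum_jc_j(\theta\theta')^j$, where, in terms of rising factorials,
\[
c_j=\frac{(\ell/2)_j}{j!}\cdot\frac{(1/2)_j}{((N+1)/2)_j}\le\prod_{i<j}\frac{\ell+2i}{N+1+2i}.
\]
Each factor is at most $1$, so $c_j\le((\ell+2h)/N)^h$ for $j\ge h$. The squared $L^2$ distance between the two averaged likelihood ratios is therefore
\[
\sum_{j\ge h}c_j\big(\E_{\pi_0}\theta^j-\E_{\pi_1}\theta^j\big)^2\le\frac4\beta\Big(\frac{\ell+2h}N\Big)^h .
\]
Total variation distance is at most half the $L^2$ distance.
\end{proof}

\paragraph{Optimality of Theorem \ref{thm:main}.} The power method distinguishes $\sigma_1^2\ge0.9$ from $\sigma_1^2\le0.75$ with $PM=O(D\log^2D)$. On the other hand, take $n=h=1$ in the lemma. It shows that distinguishing $A^TA=\frac23I_r$ from $A^TA=\frac23I_r+\frac13uu^T$ using $S$ requires $\ell=\Omega(r)$. For constant $\mu$ and $\delta$ we can take $r=\Omega(D)$, so $\ell=\Omega(PM/\log^2(PM))$ is necessary.

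\paragraph{From samples to streams.} Both lower bounds use the following consequence. Let $\mathbf 1\in\R^t$ be the all-ones vector.

\begin{lemma}\label{lem:transfer}
Fix $t\ge2$, $\eta,\beta\in(0,1/2]$ and $h\ge4$. Let $\pi_0,\pi_1$ be distributions on $[\beta,1]$ with equal moments of all orders less than $h$, and let $N\ge\beta n$. Draw $\Sigma$ from \eqref{eq:ensemble}, and then draw
\[
W\sim\cN\big(0,\ I+(1-\eta)(\mathbf 1\mathbf 1^T-I)\otimes\Sigma\big)^D
\]
for any $D$. If a $(P,M)$-algorithm on the rows of $W$ distinguishes $\pi_0$ from $\pi_1$ with success probability at least $0.65$ in each case, then $PM\ge n^{1-4/h}$ for large $n$.
\end{lemma}

\begin{proof}
The covariance is $K^\eta$ for $K=\mathbf 1\mathbf 1^T\otimes\Sigma$. A sample from $\cN(0,K)$ consists of $t$ copies of a sample from $\cN(0,\Sigma)$. Apply Theorem~\ref{thm:sim} with $\delta=0.1$. For some $\ell=O(PM\log^2(2PM))$, the two mixtures of $\cN(0,\Sigma)^\ell$ must then be at distance at least $0.1$. If $\ell\le n^{1-3/h}$, Lemma~\ref{lem:moments} bounds this distance by $O(n^{-1/2})$.
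\end{proof}

In both constructions below, the nonzero singular values lie between positive constants with high probability. The bounds therefore persist when entries are rounded to $O(\log d)$ bits.

\subsection{A single anomaly score}

We prove the lower bounds in Theorem~\ref{thm:score}. Use Lemma~\ref{lem:transfer} with $t=2$, $\eta=\beta=1/2$, $n=\lfloor k/2\rfloor$ and $N=k-n$. Let $A=(\sqrt2\,W_1;W_2)/\sqrt D$, with $D$ at least a large constant times $k/\eps^2$. By (G2), with probability $1-o(1)$, the matrix $AA^T$ is within $c\eps$ in operator norm of
\[
H=\begin{pmatrix}2I&\Sigma/\sqrt2\\ \Sigma/\sqrt2&I\end{pmatrix}.
\]
Each eigenvalue $\lambda$ of $\Sigma$ gives a $2\times2$ block of $H$ with eigenvalues $(3\pm y)/2$, where $y=\sqrt{1+2\lambda^2}$. Hence $A$ satisfies \eqref{eq:promise}. For the Mahalanobis distance we append the rows of $I_D$, which gives $1\le\sigma_D^2\le\sigma_1^2\le4$.

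The three scores of the first row are the $(1,1)$ entries of $\phi(AA^T)$, for
\[
\phi(x)=1_{x>3/2},\qquad\phi(x)=x\,1_{x<3/2},\qquad\phi(x)=x/(1+x).
\]
By the Cauchy integral formula, replacing $AA^T$ by $H$ changes each of them by at most $\eps/2$. For $H$, diagonalizing the blocks shows that they equal $\sum_jU_{1j}^2\,g(\lambda_j)$, where respectively
\[
g(\lambda)=\frac12+\frac1{2y},\qquad g(\lambda)=1-\frac14\Big(y+\frac3y\Big),\qquad g(\lambda)=1-\frac4{12-\lambda^2}.
\]
This sum has variance $O(1/k)$, so it converges in probability to $\frac12(\E_\pi g+g(1))$.

We claim that each $g$ has uniform distance at least $e^{-Ch}$ on $[1/2,1]$ from the polynomials of degree less than $h$. Up to an affine change of its values, $g$ is one of $f=1/y$, $y+3/y$ or $1/(12-\lambda^2)$. These satisfy $Q_1f^2=Q_0$ for the following pairs of polynomials in $\lambda$:
\[
(Q_0,Q_1)=(1,\ y^2),\qquad((y^2+3)^2,\ y^2),\qquad(1,\ (12-\lambda^2)^2).
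\]
Suppose a polynomial $Q$ of degree less than $h$ approximates $f$ within $\gamma\le1$. Then $Q_0-Q_1Q^2$ has degree at most $2h+2$ and is $O(\gamma)$ on the interval. At a complex root of $Q_1$ it has modulus at least $1$. Lagrange interpolation at $2h+3$ equally spaced points bounds its value at that root by $e^{O(h)}\gamma$. This proves the claim.

By the Hahn--Banach theorem, there is a signed measure of total mass $1$ in absolute value that annihilates these polynomials and integrates $g$ to at least $e^{-Ch}$. Its positive and negative parts, doubled, are distributions $\pi_1,\pi_0$ with equal moments below order $h$. For $h=\lfloor c\log(1/\eps)\rfloor$ they satisfy $\E_{\pi_1}g-\E_{\pi_0}g\ge20\eps$.

The two limiting scores for $H$ thus differ by at least $10\eps$, while the permitted error is $\eps\|a\|^2\le3\eps$. So the algorithm distinguishes the two cases with probability $2/3-o(1)$, and Lemma~\ref{lem:transfer} gives the bound. For the Mahalanobis distance take $D=d$ and $k=\lfloor c\eps^2d\rfloor$.\qed

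\subsection{Schatten norms}

We prove Theorem~\ref{thm:schatten}. Let $q=p/2$, which is not an integer, and fix an integer $h>\max(4,4/\gamma)$. For $T>1$ define weights $w_l$ and nodes $x_l\in(0,1]$ by
\[
\sum_{l=0}^{h-1}w_lz^l=\prod_{j=1}^{h-1}(z-T^j),\qquad x_l=T^{l-h+1}.
\]
Then $\sum_lw_lx_l^j=0$ for $1\le j<h$. Since the weights alternate in sign,
\[
\frac{|\sum_lw_lx_l^q|}{\sum_l|w_l|x_l^q}=\prod_{j=1}^{h-1}\frac{|T^q-T^j|}{T^q+T^j}\longrightarrow1\qquad(T\to\infty).
\]
Divide the positive and negative parts of the weights by $\sum_l|w_l|$, and place the remaining mass of each at zero. For large $T$ this gives two laws for $x\in[0,1]$ that have equal moments below order $h$, and whose values of $\E x^q$ differ by a factor greater than $(4\alpha^2)^p$.

Put $\lambda=\beta+(1-\beta)x$ if $q>1$, and $\lambda=1-(1-\beta)x$ if $q<1$. The two laws of $\lambda$ are supported on $[\beta,1]$ and still have matching moments. Use them in Lemma~\ref{lem:transfer} with
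\[
\eta=\beta,\qquad D=d,\qquad n=\lfloor d/(32t)\rfloor,\qquad N=\lceil\beta n\rceil .
\]
The covariance of $W$ satisfies
\[
\tr\big((K^\eta)^q\big)=\sum_{j=1}^{n+N}\Big[\big(1+(t-1)(1-\beta)\lambda_j\big)^q+(t-1)\big(1-(1-\beta)\lambda_j\big)^q\Big].
\]
Divide by $nt^{\max(q,1)}$, and let $n\to\infty$, then $t\to\infty$, then $\beta\to0$. Only the first term survives if $q>1$, and only the second if $q<1$. In both cases the limit is $\E x^q$. We can therefore fix constants $\beta$ and $t$ for which the two limits in probability of $\tr((K^\eta)^q)/n$ differ by a factor greater than $(4\alpha^2)^p$.

Let $A$ be $W/\sqrt d$, padded with zero rows. Since $W$ has at most $d/16$ rows, (G2) shows that with probability $1-o(1)$ each nonzero singular value of $A$ is within a factor $2$ of the corresponding singular value of $(K^\eta)^{1/2}$. The two cases then have norms $\|A\|_{S_p}$ in ranges separated by a factor greater than $\alpha^2$. An $\alpha$-approximation distinguishes them, so $PM\ge n^{1-4/h}\ge d^{1-\gamma}$ for large $d$.\qed

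\section{Conclusion}

For stable, rotation-invariant scores and spectral statistics, the covariance of a random projection retains whatever a multi-pass algorithm can compute, at a dimension nearly equal to the algorithm's passes times memory. Lower bounds for such problems can therefore be proved by studying Gaussian samples alone. We leave open whether the two logarithms can be removed, whether $C_\mu$ can be made polynomial in $1/\mu$, and when the decoder can be made efficient.

\appendix
\section{The Upper Bound in Theorem \ref{thm:score}}

Let $\Sigma=A^TA/4$. Then $\|\Sigma\|\le1$ and $\tr\Sigma\le r$, where $r=k$ for the rank-$k$ scores and $r=d$ for the Mahalanobis distance. Each score has the form $a^T\phi(\Sigma)a$, with $\phi$ holomorphic near the fixed union of intervals that contains the spectrum. By the Bernstein--Walsh theorem, such a function is uniformly approximated within $\eps/2$ by a polynomial of degree $J=O(\log(1/\eps))$. As $\eps$ is fixed, it suffices to estimate each $a^T\Sigma^ja$ with $j\le J$, without bias and with variance $o(1)\|a\|^4$ as $r\to\infty$.

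Let $S_0,\dots,S_J$ be independent $m\times d$ matrices, each with four-wise independent uniform entries $\pm1/\sqrt m$. Set $y_0=a$ and $y_{j+1}=\Sigma S_j^TS_jy_j$. Then $\langle S_ja,S_jy_j\rangle$ has mean $a^T\Sigma^ja$. The algorithm stores only the vectors $S_ja$ and $S_jy_j$. One pass computes
\[
S_{j+1}y_{j+1}=\frac14\sum_{\text{rows }a'}\langle S_ja',S_jy_j\rangle\,S_{j+1}a' .
\]
For fixed $y$ we have $\operatorname{Cov}(S_j^TS_jy)\preceq(2/m)\|y\|^2I$. It follows that
\[
\E\|y_{j+1}\|^2\le\Big(1+\frac{2r}m\Big)\E\|y_j\|^2,\qquad\|\operatorname{Cov}y_{j+1}\|\le\|\operatorname{Cov}y_j\|+\frac2m\E\|y_j\|^2 .
\]
Each estimate therefore has variance at most
\[
\frac{2(J+1)}m\Big(1+\frac{2r}m\Big)^J\|a\|^4,
\]
which is $o(1)\|a\|^4$ for $m=\lceil r^{1-1/(J+2)}\rceil$. After normalizing $y_0$ to unit length, $O_\eps(\log(nd))$ bits per stored number make rounding errors negligible. The algorithm uses $O(J)$ passes and $O_\eps(m\log(nd))$ bits.\qed

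\end{document}
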